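# OPTIMALITY OF CONVEX RISK MINIMIZATION AMONG ALL EFFICIENT LEARNING METHODS, FOR LOSSES OF LINEAR GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that some linear score has risk at most $c$ under a possibly nonconvex loss of at most linear growth. We determine the smallest classification error, or other bounded decision risk, that an efficient learner can then guarantee when it may output any predictor at all. The answer depends on the loss only through the optimal conditional risk $Q^*$ of its convex envelope, and convex risk minimization attains it. The lower bound is unconditional for statistical query algorithms. It holds for all polynomial-time algorithms if random planted constraint satisfaction problems are hard. It follows that the support vector machine is optimal for all such margin losses at once, and that the oracle inequality for the modified Huber loss cannot be improved at any point. The main step is an unconditional theorem on limited independence: for every $C$, a polynomial of some degree $D$ can be close in $L_1$ to $0$ under one $CD$-wise uniform distribution and to a random sign under another.

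## 1. Motivation.

Convex losses are used in classification because they can be minimized. Zhang [20] showed that the statistical behavior of a convex margin loss $\phi$ is described by the concave function
$$Q^*(\eta)=\inf_v\,[\eta\phi(v)+(1-\eta)\phi(-v)].$$
He also used this analysis to design losses. Least squares, modified least squares and his modified Huber loss share the same $Q^*$. Each is pointwise smaller than its predecessor, and so gives a stronger guarantee against a given function class. The sequence ends there because a further reduction would destroy convexity.

This leaves open whether convexity costs anything. Another efficient method might compete with the best linear score under a smaller, nonconvex loss. Such a method would not have to output a linear score. It could use kernels, boosted trees or a large neural network.

We show that there is no such improvement for losses of at most linear growth. This class contains the SVM, logistic and modified Huber losses, and every nonnegative upper semicontinuous loss below one of them. An efficient learner can exploit such a loss only through its convex envelope, and we give the exact guarantee at every value of the risk.

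Earlier lower bounds are of three kinds. The first kind compares convex methods with each other. Ben-David, Loker, Srebro and Sridharan [4] showed that the hinge loss is optimal within a factor of two among convex losses, for bounds in terms of margin error. Daniely, Linial and Shalev-Shwartz [8] treated kernel methods. Such results leave room for other algorithms, and Long and Servedio [18] did gain a logarithmic factor with a nonlinear predictor when the scores are bounded.

The second kind proves NP-hardness for a prescribed form of the output, such as a halfspace [10] or a function of boundedly many polynomial thresholds [5].

The third kind is closest to our work. Daniely [7] and Tiegel [19] proved, under average-case and lattice assumptions respectively, that halfspaces with small classification error cannot be learned efficiently by any predictor. They treat the 0–1 loss, whose convex envelope is zero. Their scores may be very large on the exceptional points, so their results do not carry over to a loss that charges for the size of a mistake. Controlling the score on these points is the main difficulty here.

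The upper bound in this paper is standard in substance [3, 13, 14, 20]. Linearizing a random constraint by low-degree features follows [7], and the use of limited independence for statistical query bounds follows [6, 12]. The new ingredient is Theorem 4.1. Sufficiently high independence is known to fix the distribution of a polynomial of given degree approximately [9, 15]. Theorem 4.1 shows that independence proportional to the degree does not even fix its $L_1$ norm within a constant factor.

Section 2 states the general result and proves the upper bound. Section 3 works out examples. Section 4 proves the lower bound.

## 2. Attainable risk under convex risk minimization.

Let $X\in[-1,1]^d$, and let $Y$ lie in a fixed finite set $\mathcal Y$. Fix $r\ge1$; the case $r=1$ gives the usual real-valued scores. Let $\mathcal W_B$ be the set of $r\times d$ matrices with entries in $[-B,B]$, where $B\geq 1$ is an integer.

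The *benchmark loss* is a function $\ell:\mathbb R^r\times\mathcal Y\to[0,\infty)$. We assume that it is upper semicontinuous and that
$$\sup_{v,y}\frac{\ell(v,y)}{1+|v|}<\infty. \tag{1}$$
Write $Q_\ell(W)=\mathbf E\,\ell(WX,Y)$.

The learner is judged by a bounded nonnegative *decision loss* $I(a,y)$, where $a$ is an action. A possibly randomized predictor $h$ has risk $L(h)=\mathbf E\,I(h(X),Y)$.

**DEFINITION 2.1.** The convex envelope of $\ell$ is
$$\phi(v,y)=\inf\{\mathbf E_\nu\,\ell(\cdot,y):\nu\text{ is finitely supported with mean }v\}.$$
For a probability vector $\eta$ on $\mathcal Y$, let
$$Q^*(\eta)=\inf_v\sum_y\eta_y\phi(v,y),\qquad H(\eta)=\inf_a\sum_y\eta_yI(a,y).$$
For $c>\inf Q^*$, let
$$\Theta(c)=\sup\Big\{\sum_j\pi_jH(\eta_j):\ \sum_j\pi_jQ^*(\eta_j)<c\Big\}, \tag{2}$$
where the supremum is over finite families $(\eta_j)$ with probability weights $(\pi_j)$.

The function $\Theta$ is bounded, nondecreasing and concave. The envelope $\phi$ is convex and satisfies (1), so it is Lipschitz.

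**DEFINITION 2.2.** A learner *attains* $(c,s)$ if its output satisfies $\mathbf E L(\hat h)\le s$ for all $d$, all $B$, and all distributions with $\inf_{W\in\mathcal W_B}Q_\ell(W)\le c$. We consider two kinds of efficient learners. In both, the exponent $\kappa$ may depend on $\ell,I,c,s$.

- A *polynomial-time learner* receives independent examples. Training and prediction take time $O((dB)^\kappa)$.
- A *statistical query learner* [16] asks for $O((dB)^\kappa)$ expectations $\mathbf E\,g(X,Y)$ with $|g|\le1$, chosen adaptively. Each answer may be wrong by a tolerance of order $(dB)^{-\kappa}$. Its computing power is unlimited.

Neither kind is restricted in the form of $\hat h$. In statements about running time, we assume that $I$, $\phi$ and a subgradient of $\phi$ can be evaluated in polynomial time.

**THEOREM 2.1.** *If $s>\Theta(c)$, then approximate minimization of $Q_\phi$ over $\mathcal W_B$, followed by a fixed randomized map from scores to actions, attains $(c,s)$. This learner is efficient in both senses.*

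**PROOF.** Let $\alpha c'+\beta$, with $\alpha\ge0$, be a supporting line of $\Theta(c')$ at $c'=c$. Since $H(\eta)\le\Theta(c')$ for all $c'>Q^*(\eta)$, we have $H\le\alpha Q^*+\beta$.

Fix $\varepsilon>0$, and keep a finite set of actions whose loss vectors form an $\varepsilon$-net. For each $v$, the minimax theorem gives a distribution $a(v)$ on this set with
$$\max_y\,[\mathbf E I(a(v),y)-\alpha\phi(v,y)]\le\max_\eta\,[H(\eta)+\varepsilon-\alpha Q^*(\eta)]\le\beta+\varepsilon .$$
It is found by a linear program of fixed size. The predictor $a(Wx)$ therefore has risk at most $\alpha Q_\phi(W)+\beta+\varepsilon$.

Projected subgradient descent minimizes the Lipschitz convex function $Q_\phi$ over $\mathcal W_B$ within $\varepsilon$ in polynomially many steps. It needs each subgradient coordinate only to accuracy of order $\varepsilon/(dB)$, which either examples or queries supply [11]. Since $\phi\le\ell$, the resulting risk is at most $\Theta(c)+O(\varepsilon)$. □

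For the converse, call a distribution on $\{\pm1\}^K$ *$t$-wise uniform* if any $t$ coordinates are jointly uniform. Given such a distribution $\mu$ and a secret $\sigma\in\{\pm1\}^N$, a *planted constraint* is a pair $(\mathbf i,\mathbf b)$. Here $\mathbf i$ is a uniformly random $K$-tuple of distinct indices in $\{1,\dots,N\}$, and
$$b_l=z_l\sigma_{i_l},\qquad z\sim\mu .$$
In a *null constraint*, $\mathbf b$ is uniform and independent of $\mathbf i$.

**HYPOTHESIS P.** There is $c_0>0$ such that the following holds for all fixed $K,t$ and every $t$-wise uniform $\mu$ of full support. For uniformly random $\sigma$, no polynomial-time test distinguishes $\lfloor N^{c_0t}\rfloor$ independent planted constraints from as many null constraints with error probabilities tending to zero.

This is a weak quantitative form of the conjectured hardness of planted constraint satisfaction. Known algorithms need about $N^{(t+1)/2}$ constraints. There are matching lower bounds for statistical algorithms [12] and, for the associated refutation problem, for sum-of-squares algorithms [17]. Full support supplies the noise that guards against algebraic attacks such as those in [2].

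**THEOREM 2.2.** *Let $s<\Theta(c)$.*

(a) *No statistical query learner attains $(c,s)$.*

(b) *Under Hypothesis P, no polynomial-time learner attains $(c,s)$.*

*Both statements remain true when the inputs are restricted to $\{0,\pm1\}^d$.*

The proof is in Section 4. From now on, a statement about efficient learners is unconditional for statistical queries, and assumes Hypothesis P for polynomial time.

**COROLLARY 2.1.** *The oracle inequality*
$$\mathbf EL(\hat h)\le\inf_{W\in\mathcal W_B}Q_\ell(W)+\varepsilon \tag{3}$$
*can be achieved efficiently for every fixed $\varepsilon>0$ if and only if $H\le Q^*$.*

**PROOF.** If $H\le Q^*$, use the proof of Theorem 2.1 with $\alpha=1$ and $\beta=0$. Otherwise choose $\eta$ and $c$ with $Q^*(\eta)<c<H(\eta)$. Then $\Theta(c)>c$, and Theorem 2.2 applies. □

## 3. Examples of attainable risk.

In the first two examples, $y\in\{\pm1\}$ and $\ell(v,y)=\psi(yv)$. We write $\phi$ for the convex envelope of $\psi$, and $\eta$ for the probability of $y=1$. Let $T(v)$ be the truncation of $v$ to $[-1,1]$.

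### 3.1. *SVM.*

Let $I$ be the classification error, so that $H(\eta)=\min(\eta,1-\eta)$.

**COROLLARY 3.1.** *If $\inf\psi=0$, then*
$$\Theta(c)=\min\Big(\frac12,\frac{c}{2\phi(0)}\Big),$$
*with value $1/2$ if $\phi(0)=0$. Whenever this value is below $1/2$, it is attained within any $\varepsilon>0$ by minimizing the hinge risk and predicting $1$ with probability $(1+T(Wx))/2$.*

**PROOF.** We have $Q^*(1)=0$ and $Q^*(1/2)=\phi(0)$. Mixing these two values of $\eta$ in (2) gives the lower bound. Concavity and symmetry give $Q^*\ge2\phi(0)H$. Together with $H\le 1/2$, this gives the upper bound.

If $\phi(0)>0$, a tangent at zero shows that $\phi(v)\ge\phi(0)\max(1-\gamma v,0)$ for some $\gamma\ne0$. After $B$ is enlarged by a constant factor, the smallest hinge risk is thus at most $c/\phi(0)$. Finally, the randomized rule errs at margin $v$ with probability $(1-T(v))/2\le\max(1-v,0)/2$. □

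One method is therefore optimal for all these margin losses simultaneously, including the constant in the bound.

### 3.2. *Modified Huber loss.*

Let $I(a,y)=(y-a)^2$ for $a\in[-1,1]$, so that $H(\eta)=4\eta(1-\eta)$. The excess risk is then the mean squared error in estimating $2P(Y=1\mid X)-1$. The loss proposed in [20] is
$$\phi_H(v)=\begin{cases}-4v,&v<-1,\\(1-v)^2,&|v|\le1,\\0,&v>1.\end{cases}$$
It has $Q^*=H$, so it satisfies (3).

**COROLLARY 3.2.** *Let $\psi$ be upper semicontinuous, with $0\le\psi\le\phi_H$ and $\psi\ne\phi_H$. Then for some $\varepsilon>0$, no efficient learner achieves (3) for $\psi$.*

**PROOF.** Otherwise $Q^*\ge H$ by Corollary 2.1. For $|v|<1$ and $\eta=(1+v)/2$, this gives
$$\eta\phi(v)+(1-\eta)\phi(-v)\ge4\eta(1-\eta)=\eta\phi_H(v)+(1-\eta)\phi_H(-v).$$
Since $\phi\le\phi_H$, the two functions agree on $(-1,1)$. By convexity, $\phi$ lies above the limiting tangents $-4v$ and $0$. Hence $\phi=\phi_H$ everywhere, which forces $\psi=\phi_H$. □

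The sequence of improvements in [20] thus cannot be continued by any efficient method, convex or not.

### 3.3. *Remarks on the growth of the loss.*

Let $y\in\{0,1\}$ and $\ell(v,y)=\big|y-|v|\big|$. Both envelopes vanish at $v=0$, so $Q^*=0$. Hence, for any fixed $c>0$, the promise $\mathbf E\big|Y-|WX|\big|\le c$ does not allow an efficient learner to beat a coin toss by a constant.

The squared loss $(y-|v|)^2$ also has $Q^*=0$, but the conclusion fails for it. If its risk is at most $c$, then $\mathbf E|Y-(WX)^2|\le c+2\sqrt c$. Least absolute deviation regression on the features $x_ix_j$, thresholded at $1/2$, then has error at most $2c+4\sqrt c+\varepsilon$. So (1) cannot be relaxed to quadratic growth.

## 4. Limited independence and the lower bound.

The central result of this section uses no complexity assumption.

**THEOREM 4.1.** *For every integer $C\ge1$ and every $\varepsilon>0$, there are integers $K,D\geq1$, a polynomial $p$ of degree at most $D$ on $\{\pm1\}^K$, and $CD$-wise uniform distributions $\mu_0,\mu_1$ such that*
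$$\mathbf E_{\mu_0}|p|\le\varepsilon,\qquad \mathbf E_{\mu_1}|p-\xi|\le\varepsilon .$$
*Here $\xi:\{\pm1\}^K\to\{\pm1\}$ has mean zero under $\mu_1$.*

We first describe the idea informally. Consider a product of $D$ independent, nearly Gaussian linear forms. Its $L_1$ norm is carried by a rare event, on which the factors look like a sample from the density proportional to $|u|e^{-u^2/2}$. The corner of this density at zero is present at every scale $2^{-j}$. About $4^{-j}D$ factors lie at that scale, and resolving one of them takes degree about $4^j$. Each scale thus costs degree of order $D$. With enough scales, the event can be removed without changing any moment of degree at most $CD$. We then restore the part of it on which the product has a prescribed size.

Let $V_t$ be the space of complex functions on a cube that are orthogonal, under the uniform distribution, to all polynomials of degree at most $t$. A distribution is $t$-wise uniform exactly when its density lies in $1+V_t$. We use the seminorm
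$$\operatorname{dist}_t(F)=\min_{h\in V_t}\|F-h\|_\infty .$$

### 4.1. *Test functions on one block.*

For odd $k$, let $\Omega=\{\pm1\}^k$ and $f(x)=k^{-1/2}\sum_lx_l$. Note that $k^{-1/2}\le|f|\le k^{1/2}$. Let $\rho$ be the probability distribution on $\Omega$ proportional to $|f|$.

**LEMMA 4.1.** *For every $A>0$ there is $b\in(0,1]$ with the following property. For every $J$, there are an odd $k$ and real functions $\psi_1,\dots,\psi_J$ on $\Omega$ such that $\psi_j$ is orthogonal to all polynomials of degree less than $4^j$, and*
$$\sum_j|\psi_j|\le1,\qquad \mathbf E_\rho\psi_j^2\le4^{-j},\qquad \big|\mathbf E_\rho[\psi_j|f|^{-i\omega}]\big|\ge b\,4^{-j}\quad(|\omega|\le A). \tag{4}$$

It is essential that $b$ does not depend on $J$.

**PROOF.** We begin with a standard normal variable $G$ in place of $f$. For even $n$, set
$$\Phi_n(u)=\frac{\mathbf E[G^n\cos(uG)]}{\mathbf EG^n}=\frac{(-1)^{n/2}}{(n-1)!!}\,\frac{d^n}{du^n}e^{-u^2/2}.$$
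The first expression gives
$$|\Phi_n|\le1,\qquad|1-\Phi_n(u)|\le\frac{(n+1)u^2}{2},\qquad\Phi_n=-\frac{\Phi_{n-2}''}{n-1}. \tag{5}$$
The second gives $\int u^l\Phi_n(u)\,du=0$ for $l<n$. Cramér's inequality for Hermite polynomials states that $|He_n(u)|\le1.09\sqrt{n!}\,e^{u^2/4}$ ([1], 22.14.17). Since $n!\le(n+1)((n-1)!!)^2$, it yields
$$|\Phi_n(u)|\le2\sqrt{n+1}\,e^{-u^2/4}. \tag{6}$$

For $\operatorname{Re}z>0$ we also have
$$\int_0^\infty u^{z-1}\Phi_n(u)\,du=2^{z/2-1}\,\Gamma(z/2)\prod_{l<n,\ l\text{ odd}}(1-z/l). \tag{7}$$
Indeed, $\Phi_n$ is an even polynomial of degree $n$ times $e^{-u^2/2}$. The left side divided by $2^{z/2-1}\Gamma(z/2)$ is therefore a polynomial in $z$ of degree $n/2$. This polynomial vanishes at $1,3,\dots,n-1$ and equals $\Phi_n(0)=1$ at zero.

Take $z=2-i\omega$. Since $|1-z/l|\ge|1-2/l|$, the modulus of (7) is at least $|\Gamma(z/2)|/(n-1)$.

Choose a smooth probability density $a_0$ with compact support in $(2,3)$, so concentrated that $\int a_0(\theta)\theta^{-z}d\theta\ne0$ for all $|\omega|\le A$. Put $a(\theta)=a_0(\theta)-a_0(\theta/2)/2$. Then $\int a=0$, and
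$$\int a(\theta)\theta^{-z}d\theta=(1-2^{-z})\int a_0(\theta)\theta^{-z}d\theta$$
is bounded away from zero for $|\omega|\le A$. Define
$$\Psi_n(u)=e^{u^2/2}\int\Phi_n(\theta u)\,a(\theta)\,d\theta .$$
In what follows, the positive constants $c_1,c_2,c_3$ depend only on $A$. By the vanishing moments and (7),
$$\mathbf E[\Psi_n(G)G^l]=0\quad(l<n),\qquad\big|\mathbf E[\Psi_n(G)|G|^{1-i\omega}]\big|\ge c_1/n\quad(|\omega|\le A).$$

Two integrations by parts give
$$\Psi_n(u)=-\frac{e^{u^2/2}}{(n-1)u^2}\int\Phi_{n-2}(\theta u)\,a''(\theta)\,d\theta .$$
Combine this with $\int a=0$, with (5) and (6), and with $\theta\ge2$ on the support of $a$. We obtain
$$|\Psi_n(u)|\le\begin{cases}c_2\min\big(nu^2,(nu^2)^{-1}\big),&|u|\le1,\\c_2n^{-1/2},&|u|>1.\end{cases}$$
Consequently $\sum_{j\ge1}|\Psi_{4^j}|\le c_3$ and $\mathbf E[|G|\Psi_n(G)^2]\le c_3/n$. After division by one constant, the functions $\Psi_{4^j}$ satisfy the Gaussian version of (4) with a factor of two to spare, for some $b$ depending only on $A$. We keep the same names for the rescaled functions.

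Now fix $J$ and let $k\to\infty$, so that $f$ converges to $G$ in distribution and in all moments. Put
$$\psi_j=\Psi_{4^j}(f)-q_j(f)e^{-f^2},$$
where the polynomial $q_j$ has degree less than $4^j$ and is chosen to make $\mathbf E[\psi_jf^l]=0$ for all $l<4^j$. The matrix of this linear system converges to a positive definite matrix, and its right side tends to zero. So the correction term tends to zero uniformly.

The expectations in (4) converge to their Gaussian values. The convergence is uniform in $\omega$, because their derivatives in $\omega$ are uniformly bounded. Thus (4) holds for large $k$.

Finally, $\psi_j$ is symmetric in the $k$ bits. Symmetrizing a polynomial on $\Omega$ gives a polynomial in $f$ of no larger degree. This proves the orthogonality. □

### 4.2. *Removing a rare event.*

On $\Omega^D$, consider the degree $D$ polynomial
$$P(x)=\prod_{l=1}^Df(x_l).$$
The probability distribution proportional to $|P|$ is the product $\rho^D$.

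**LEMMA 4.2.** *For all $A$ and $C$, there are an odd $k$ and a positive sequence $\varepsilon_D$, decreasing to zero exponentially, with the following property. For each $D$, some $\chi:\Omega^D\to[0,1]$ satisfies*
$$\mathbf E_{\rho^D}(1-\chi)\le\varepsilon_D,\qquad\operatorname{dist}_{CD}\big(\chi\,|P|^{i\omega}\big)\le\varepsilon_D\quad(|\omega|\le A).$$

**PROOF.** Take $b$ from Lemma 4.1, put $\beta=b^2/512$, and fix $J>6C/\beta$. Then take $k$ and $\psi_1,\dots,\psi_J$ from that lemma.

Call a set $S\subset\{1,\dots,D\}$ *typical for $x$* if
$$\sum_{u\in\Omega}\Big|\frac{\#\{l\in S:x_l=u\}}{D}-\frac{\rho(u)}2\Big|\le\beta4^{-J}.$$
This condition involves only the blocks in $S$. Let $\chi(x)$ be the probability that a uniformly random subset $S$ is typical for $x$. Hoeffding's inequality shows that $\mathbf E_{\rho^D}(1-\chi)$ is exponentially small in $D$.

Fix $|\omega|\le A$. Choose complex numbers $\zeta_j$ of modulus one such that $\zeta_j\mathbf E_\rho[\psi_j|f|^{-i\omega}]$ is positive. For $\lambda\in\mathbb R^J$, define
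$$g_\lambda=|f|^{i\omega}-\sum_j\lambda_j\zeta_j\psi_j,$$
$$R_\lambda(x)=\mathbf E_S\Big[\mathbf 1(S\text{ typical for }x)\prod_{l\in S}|f(x_l)|^{i\omega}\prod_{l\notin S}g_\lambda(x_l)\Big].$$
Then $R_0=\chi|P|^{i\omega}$. We will show that $R_\lambda$ is uniformly small for suitable $\lambda\ne0$, and then extrapolate to $\lambda=0$.

*Step 1: a uniform bound.* Let $\lambda_*=b/64$. Suppose that $\lambda\ne0$ and that each $\lambda_j$ lies in $\{0\}\cup[\lambda_*,2\lambda_*]$. Write
$$m(\lambda)=\sum_{j:\lambda_j\ne0}4^{-j},\qquad \Delta=|f|^{-i\omega}\sum_j\lambda_j\zeta_j\psi_j .$$
Then $|g_\lambda|=|1-\Delta|$. By (4) and the triangle inequality in $L_2(\rho)$,
$$|\Delta|\le\tfrac1{32},\qquad\mathbf E_\rho\operatorname{Re}\Delta\ge\lambda_*b\,m(\lambda),$$
$$\mathbf E_\rho|\Delta|^2\le\Big(2\lambda_*\sum_{j:\lambda_j\ne0}2^{-j}\Big)^2\le16\lambda_*^2\,m(\lambda).$$
Use $|1-\Delta|\le1-\operatorname{Re}\Delta+|\Delta|^2/2$, together with $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$. This gives $\ln(2-|g_\lambda|)\ge\operatorname{Re}\Delta-2|\Delta|^2$, and therefore
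$$\mathbf E_\rho\ln(2-|g_\lambda|)\ge(\lambda_*b-32\lambda_*^2)\,m(\lambda)=4\beta\,m(\lambda).$$
Since $|\ln(2-|g_\lambda|)|\le1$, every $S$ that is typical for $x$ satisfies
$$\sum_{l\in S}\ln(2-|g_\lambda(x_l)|)\ge D\big(2\beta\,m(\lambda)-\beta4^{-J}\big)\ge\beta D\,m(\lambda).$$
It follows that, for every $x$,
$$|R_\lambda(x)|\le e^{-\beta Dm(\lambda)}\,\mathbf E_S\Big[\prod_{l\in S}(2-|g_\lambda(x_l)|)\prod_{l\notin S}|g_\lambda(x_l)|\Big]=e^{-\beta Dm(\lambda)}. \tag{8}$$
The equality holds because the expectation factors over $l$, and each factor equals one.

*Step 2: extrapolation.* For $n\ge1$, take the nodes $u_p=\lambda_*(1+p/n)$, $0\le p<n$. Lagrange interpolation gives weights $w_p$ such that the functional
$$\Lambda_nq=q(0)-\sum_pw_p\,q(u_p)$$
vanishes on polynomials of degree less than $n$. The weights satisfy
$$\sum_p|w_p|\le\sum_p\frac{(2n)^{n-1}}{p!\,(n-1-p)!}=\frac{(4n)^{n-1}}{(n-1)!}\le e^{3n}.$$
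Put $n_j=\lceil\beta D4^{-j}/6\rceil$. Apply $\Lambda_{n_j}$ to $R_\lambda$ in the variable $\lambda_j$, for every $j$, and call the resulting function $h$. By (8),
$$\|h-R_0\|_\infty\le\prod_{j=1}^J\big(1+e^3e^{-\beta D4^{-j}/2}\big)-1 .$$
This bound is exponentially small in $D$ and does not depend on $\omega$.

*Step 3: orthogonality.* The function $R_\lambda$ is a polynomial in $\lambda$. For fixed $S$, the coefficient of $\prod_j\lambda_j^{a_j}$ is a sum of products. In each product, $a_j$ blocks outside $S$ carry the factor $\psi_j$. These blocks are all distinct, and nothing else in the product depends on them. The coefficient is therefore orthogonal to all polynomials of degree less than $\sum_ja_j4^j$.

Only coefficients with $a_j\ge n_j$ for every $j$ contribute to $h$. Since $\sum_jn_j4^j\ge\beta JD/6>CD$, we conclude that $h\in V_{CD}$. □

### 4.3. *Prescribing the distribution of a polynomial.*

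We will twice use the following observation. Suppose that blocks of bits are drawn in sequence, and that the conditional law of each block given the earlier ones is $t$-wise uniform. Then the joint law is $t$-wise uniform. To see this, take a nonconstant multilinear monomial of degree at most $t$, and condition on all blocks before the last one that it involves.

**PROOF OF THEOREM 4.1.** Fix $\tau\in(0,1)$. The function
$$w(u)=\Big(\frac{\sin(Au/2)}{Au/2}\Big)^2$$
takes values in $[0,1]$. It is the characteristic function of a probability distribution on $[-A,A]$. Choose $A$ so large that
$$\gamma:=\tau\int_{|u|\le\tau}w(u)\,du-\int_{|u|>\tau}w(u)\,du>0 .$$
Apply Lemma 4.2 with this $A$ and with $2C$ in place of $C$. Put $t=2CD$.

For $m\in\mathbb R$, define the function $w_m=w(\ln|P|-m)$ and the event $E_m=\{|\ln|P|-m|\le\tau\}$. The quantity
$$\tau\,\mathbf E_{\rho^D}[w_m\mathbf 1_{E_m}]-\mathbf E_{\rho^D}[w_m\mathbf 1_{E_m^c}] \tag{9}$$
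has integral $\gamma$ over $m$. It is nonpositive unless $|m|\le\frac12D\ln k+1$. Hence it is at least $\gamma/(D\ln k+2)$ for some $m$. Fix $D$ so large that this exceeds $5\varepsilon_D$, fix such an $m$, and write $E=E_m$.

Let
$$F_0=1-\chi,\qquad F_1=1-\chi+\chi w_m .$$
The function $\chi w_m$ is an average of the functions $e^{-i\omega m}\chi|P|^{i\omega}$ with $|\omega|\le A$. Lemma 4.2 therefore gives $\operatorname{dist}_t(F_a-1)\le2\varepsilon_D$ for $a=0,1$. Choose real $h_a\in V_t$ with $\|F_a-1-h_a\|_\infty\le2\varepsilon_D$. Then
$$0\le F_a\le1+2\varepsilon_D+h_a\le F_a+4\varepsilon_D .$$
So $1+h_a/(1+2\varepsilon_D)$ is the density of a $t$-wise uniform distribution $\nu_a$.

Put $Z=\mathbf E|P|/(1+2\varepsilon_D)$, with the expectation taken under the uniform distribution. Since $w_m\le F_1\le w_m+1-\chi$, we have
$$\mathbf E_{\nu_0}|P|\le5Z\varepsilon_D,\qquad \mathbf E_{\nu_1}[|P|\mathbf 1_E]\ge Z\,\mathbf E_{\rho^D}[w_m\mathbf 1_E],$$
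$$\mathbf E_{\nu_1}[|P|\mathbf 1_{E^c}]\le Z\big(\mathbf E_{\rho^D}[w_m\mathbf 1_{E^c}]+5\varepsilon_D\big).$$
Because (9) exceeds $5\varepsilon_D$, the first and third of these expectations are at most $\tau$ times the second. In particular, $q=\nu_1(E)$ is positive. For $\tilde P=e^{-m}P$ we obtain
$$\mathbf E_{\nu_0}|\tilde P|\le3\tau q,\qquad\mathbf E_{\nu_1}[|\tilde P|\mathbf 1_{E^c}]\le3\tau q,\qquad\big||\tilde P|-1\big|\le2\tau\ \text{ on }E. \tag{10}$$

Take $M=\lceil\tau^{-1/2}/q\rceil$ copies of $\Omega^D$, and let $p'$ be the sum of $\tilde P$ over the copies. Under $\mu_0$, draw all copies independently from $\nu_0$. Under $\mu_1$, draw them from $\nu_1$ until one falls in $E$, and from $\nu_0$ afterwards. Both laws are $t$-wise uniform.

By (10), $\mathbf E_{\mu_0}|p'|\le3\tau qM\le6\sqrt\tau$. Under $\mu_1$, the same bound holds for the total contribution of all copies other than the first one in $E$. The probability that no copy falls in $E$ is at most $e^{-qM}\le\sqrt\tau$. Hence
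$$\mathbf E_{\mu_1}\big||p'|-1\big|\le9\sqrt\tau .$$

Finally, add one independent uniform bit $z_0$. Put $p=z_0p'$ and $\xi=z_0\operatorname{sign}p'$, with $\operatorname{sign}0=1$. The degree of $p$ is at most $D+1$, and $t\ge C(D+1)$. It remains to take $9\sqrt\tau\le\varepsilon$. □

A fair step that can be switched on or off is enough to generate any centered distribution, as in Skorokhod embedding. Let $\mathsf W_1$ denote the Wasserstein distance, that is, the least expected distance over all couplings.

**LEMMA 4.3.** *Let $(\nu_\iota)$ be finitely many finitely supported distributions on $\mathbb R^r$, each with mean zero. For all $C$ and $\delta>0$, there are $K,D\geq1$, a polynomial map $F:\{\pm1\}^K\to\mathbb R^r$ of degree at most $D$, and $CD$-wise uniform distributions $(\mu^\iota)$ of full support such that*
$$\mathsf W_1(\text{law of }F\text{ under }\mu^\iota,\ \nu_\iota)\le\delta\qquad\text{for every }\iota .$$

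**PROOF.** Fix $\iota$. Approximate the weights of $\nu_\iota$ by multiples of $1/n$, and represent them by $n$ tokens placed on its atoms. Run cyclically through the pairs of atoms. Call a step *active* if both atoms of the pair hold tokens. At an active step, move one token between them in a direction given by a fair sign.

The token counts form a bounded integer martingale, so they are eventually constant. At that time all tokens lie on one atom, and the probability of each atom is its initial share. Take $n$ large, and then stop after a large fixed number of steps. The displacement of the barycenter of the tokens is then within $\delta/3$ of $\nu_\iota$ in $\mathsf W_1$. This displacement has the form $\sum_l\xi_lv_{\iota,l}$. The vectors $v_{\iota,l}$ are deterministic, and $\xi_l$ is a fair sign at active steps and zero otherwise.

With these vectors fixed, apply Theorem 4.1 with $\varepsilon\sum_{\iota,l}|v_{\iota,l}|\le\delta/3$. Use one block $z^{\iota,l}$ for each pair $(\iota,l)$, and put
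$$F=\sum_{\iota,l}v_{\iota,l}\,p(z^{\iota,l}).$$
Under $\mu^\iota$, run the token process for $\iota$. At an active step $l$, draw $z^{\iota,l}$ from $\mu_1$ and use $\xi(z^{\iota,l})$ as the sign. Draw every other block from $\mu_0$. This law is $CD$-wise uniform, and the expected distance between $F$ and the displacement is at most $\delta/3$.

Since $F$ is bounded, mixing in a small enough multiple of the uniform distribution gives full support at a further cost of at most $\delta/3$. □

### 4.4. *Proof of Theorem 2.2.*

Suppose that a learner with exponent $\kappa$ attains $(c,s)$, where $s<\Theta(c)$.

By Definition 2.1, there are weights $\pi_j$, probability vectors $\eta_j$, points $m_j\in\mathbb R^r$, and finitely supported centered laws $\nu_{j,y}$ such that
$$s':=\sum_j\pi_jH(\eta_j)>s,\qquad\sum_{j,y}\pi_j\eta_{j,y}\,\mathbf E_{\nu_{j,y}}\ell(m_j+\cdot\,,y)<c. \tag{11}$$
Both inequalities are strict, so we may take the $\pi_j$ and $\eta_j$ rational.

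By upper semicontinuity and (1), for every $v_0$ and $\varepsilon>0$ there is a constant $\Lambda$ such that
$$\ell(v,y)\le\ell(v_0,y)+\varepsilon+\Lambda|v-v_0|\qquad\text{for all }v .$$
Hence there is $\delta>0$ such that the second inequality in (11) survives any change of the laws $\nu_{j,y}$ by at most $\delta$ in $\mathsf W_1$.

Apply Lemma 4.3 with this $\delta$. For part (a), take $C>3\kappa$. For part (b), take $C>(\kappa+1)/c_0$. We obtain $K$, $D$, $F$ and distributions $\mu^{j,y}$. Put $t=CD$. All of these stay fixed as $N\to\infty$.

*The distributions.* Given $\sigma\in\{\pm1\}^N$, draw $(j,Y)$ with probabilities $\pi_j\eta_{j,y}$. Then draw a planted constraint $(\mathbf i,\mathbf b)$ with $z\sim\mu^{j,Y}$.

The coordinates of $X$ are indexed by triples $(j',S,U)$, where $S\subset\{1,\dots,K\}$, $U\subset\{1,\dots,N\}$ and $|S|=|U|\le D$. Write $\mathbf i(S)=\{i_l:l\in S\}$ and $b_S=\prod_{l\in S}b_l$, and define $z_S$ and $\sigma_U$ in the same way. Set
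$$X_{j',S,U}=\mathbf 1\big(j'=j,\ \mathbf i(S)=U\big)\,b_S .$$
Call the law of $(X,Y)$ so obtained $\mathcal D_\sigma$. Its dimension is $d=O(N^D)$.

Expand $m_j+F(z)=\sum_{|S|\le D}a_{j,S}z_S$. Let $W_\sigma$ be the matrix whose column $(j,S,U)$ is $a_{j,S}\sigma_U$. Its entries are bounded by a constant $B$, and
$$W_\sigma X=m_j+F(z).$$
Thus $Q_\ell(W_\sigma)<c$, and the learner has expected risk at most $s$ on every $\mathcal D_\sigma$.

Define $\mathcal D_0$ in the same way from a null constraint. Under $\mathcal D_0$, the label is independent of $X$ given $j$. So every predictor has risk at least $s'$ under $\mathcal D_0$.

*Part* (a). Given $(j,Y,\mathbf i)$, the density of $\mathbf b$ with respect to the uniform distribution is
$$1+\sum_{|S|>t}\hat\mu^{j,Y}(S)\,b_S\,\sigma_{\mathbf i(S)},\qquad|\hat\mu^{j,Y}(S)|\le1 .$$
For a query $g$, it follows that
$$\mathbf E_{\mathcal D_\sigma}g-\mathbf E_{\mathcal D_0}g=\sum_{|S|>t}\ \sum_{|U|=|S|}c_{S,U}\,\sigma_U,\qquad|c_{S,U}|\le\binom N{|S|}^{-1}.$$
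The functions $\sigma_U$ are orthonormal for uniform $\sigma$, and there are at most $2^K$ sets $S$. The mean square of this difference over $\sigma$ is therefore $O(N^{-t})$, uniformly in $g$.

Let the oracle return $\mathbf E_{\mathcal D_0}g$ whenever the tolerance permits. Fix the learner's coins, and consider its run on these null answers. This run does not depend on $\sigma$. By Chebyshev's inequality, the probability over $\sigma$ that some answer in it is not permitted is
$$O\big((dB)^{3\kappa}N^{-t}\big)=O\big(N^{(3\kappa-C)D}\big)=o(1).$$
The mean square bound also applies to the loss of the predictor produced by this run. Its risk under $\mathcal D_\sigma$, averaged over $\sigma$, is thus at least $s'-o(1)$. Averaging over the coins gives a $\sigma$ for which the learner's expected risk exceeds $s$. This is a contradiction.

*Part* (b). The product $\mu=\bigotimes_{j,y}\mu^{j,y}$ is $t$-wise uniform and has full support. From one constraint for $\mu$, form one example by drawing $(j,Y)$ and keeping only the corresponding $K$ positions. Planted constraints give independent examples from $\mathcal D_\sigma$. Null constraints give independent examples from $\mathcal D_0$.

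Train the learner on such examples, and record its loss on a fresh one. If it exceeds its time bound or returns no valid action, use a fixed action. Repeat this $N$ times with new examples.

The recorded losses are bounded, and they are independent given $\sigma$. Their mean is at most $s$ in the planted case and at least $s'$ in the null case. Comparing their average with a fixed threshold between $s$ and $s'$ gives a polynomial-time test whose error probabilities tend to zero. The test uses $O(N^{\kappa D+1})=o(N^{c_0t})$ constraints. This contradicts Hypothesis P. □

## 5. Conclusion.

The function $Q^*$ was introduced in [20] to describe the statistical behavior of a convex loss. We have shown that it also describes the computational limit of learning against linear scores. For every upper semicontinuous loss of at most linear growth, the best efficiently attainable guarantee is (2), and convex risk minimization attains it. Allowing arbitrary predictors gives no improvement.

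The result has three limitations. The statement for general polynomial-time algorithms rests on Hypothesis P, although Theorem 4.1 and the statistical query bound do not. The lower bound excludes every polynomial, but we have not extracted a specific superpolynomial rate. Finally, the characterization holds for linear growth and fails for quadratic growth, and we do not know what happens in between.
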